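# Which synapses diverge? A phase diagram for stochastic STDP in a weakly modulated recurrent network

Claude

*Autonomous unpublished manuscript*

## Abstract

In Helson's network of binary neurons, spike-timing-dependent plasticity (STDP) acts on discrete unbounded weights without homeostasis, and weights can diverge. We determine which ones do. We consider identical excitatory neurons, connected all to all, with a saturating gain. We assume exponential learning windows that satisfy an explicit sign condition, a small weight increment, and a generic excess $\theta>0$ of depression over potentiation.

When the input modulates the firing rate weakly, we prove that every large enough network, from every initial state, almost surely freezes on a sparse graph. The weights of this graph grow linearly and all others are $O(\log t)$. We characterize the possible graphs exactly. As $\theta$ decreases to $0$, two kinds of phase alternate infinitely often. In one, a core of at most $2M-1$ neurons supplies all the diverging inputs of the other neurons. In the next, every oriented graph with constant in-degree $M$ can be stored forever. The integer $M$ grows like $\log(1/\theta)$.

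For modulation of any strength, with a stronger sign condition and small $\theta$, the same characterization gives the oriented graphs on which freezing has positive probability. Almost sure freezing is not proved in that case.

## 1 Introduction

STDP strengthens a synapse when the presynaptic spike comes first and weakens it otherwise. In a recurrent network the spikes depend in turn on all the weights, and the basic question is which wiring this loop produces. Simulations and approximate theories suggest competition between inputs [2], elimination of loops [3], emergence of a pacemaker [4], and hubs [5]. The usual analysis writes the mean weight change in terms of spike correlations and then approximates those correlations [6, 7, 8]. Mathematical treatments have addressed one synapse [9], one output neuron [10], and a mean-field description [11].

Helson [1] introduced a model in which the question can be posed exactly. The neurons are binary, and each spike changes a weight by a fixed amount with a probability that depends on spike timing. He derived the slow weight process and gave sufficient conditions for its positive recurrence and for its transience. He found that weights can diverge even when depression dominates, and he observed a winner-take-all effect among ten simulated neurons. The behaviour between his two conditions was left open, as was the possibility of bidirectional connections.

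We describe this behaviour for identical neurons. The mechanism is saturation. A neuron with several strong inputs fires at nearly its maximal rate, so one more input has little causal effect on it and is depressed. This stops divergence at a definite in-degree.

Theorem 4.1 assumes weak modulation, the sign condition (H) below, a generic excess of depression, a large enough network and a small increment. It states that the set of diverging synapses is almost surely one of an explicit list of *terminal graphs*, and that each of them occurs. The list has the following structure, where $M=1,2,\dots$ increases as depression weakens.

| Phase | Graph of diverging synapses | Number of possible graphs on $N$ neurons |
|---|---|---|
| stable | empty | $1$ |
| hub phase $\mathsf H_M$ | a core of at most $2M-1$ neurons supplies all inputs of the others | $e^{O(N)}$ |
| distributed phase $\mathsf D_M$ | includes every oriented graph with in-degree $M$ | $N^{(M+o(1))N}$ |

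The phases occur in the order $\mathsf H_1,\mathsf D_1,\mathsf H_2,\mathsf D_2,\dots$ The required weakness of the modulation depends neither on $N$ nor on $M$. Theorem 4.2 shows that, under a stronger sign condition, the late phases persist for modulation of any strength, as a classification of the possible oriented limits. Both theorems concern the stochastic process itself, over infinite time.

The proof has three parts. We first estimate the drift of a weight in a nearly saturated network, with an error that is uniform in $N$. We then construct a rewiring procedure that terminates whatever the order in which synapses die. Finally, a Lyapunov function shows that the network follows this procedure with a probability bounded below, however large its weights have become.

## 2 Presentation of the model and notations

### Neuron model

There are $N\ge2$ neurons. Neuron $i$ has a state $V^i\in\{0,1\}$, and $S^i$ is the time since its last spike. The weight from $i$ to $j\ne i$ is $W^{ij}\in\{\Delta w,2\Delta w,\dots\}$. Neuron $j$ goes from $1$ to $0$ at rate $\beta>0$. It spikes, that is, goes from $0$ to $1$, at rate

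$$\alpha_j=b-\delta D_j,\qquad D_j=\psi\Big(\sum_{l\neq j}W^{lj}V^l\Big).$$

Here $0<\delta<b$, and $\psi:[0,\infty]\to[0,1]$ is continuous and nonincreasing, with $\psi(0)=1$ and $\psi(\infty)=0$. The rate therefore lies between $a=b-\delta$ and $b$. We call $\delta$ the modulation.

### Plasticity rule

When $i$ spikes, the following changes occur independently for each $j\ne i$:

- $W^{ji}$ increases by $\Delta w$ with probability $A_+e^{-S^j/\tau_+}$;
- $W^{ij}$ decreases by $\Delta w$ with probability $A_-e^{-S^j/\tau_-}$, unless it already equals $\Delta w$.

The amplitudes $A_\pm\in(0,1]$ need not be small. This is the model of [1] with a common gain function.

### Coefficients

Put $\lambda=b+\beta$, $q=\beta/\lambda$, $\nu=bq$ and $z_\pm=1/\tau_\pm$. A *saturated* neuron is one whose rate is constantly $b$. In equilibrium it is at rest with probability $q$, and

$$m(z):=\mathbb E\,e^{-zS}=\frac{\nu(z+\lambda)}{(z+b)(z+\beta)}.$$

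With $m_\pm=m(z_\pm)$, define the excess of depression $\theta$ by

$$A_-m_-=(1+\delta\theta)\,A_+m_+ .$$

Set

$$J(z,y)=\frac1{(z+\lambda)(z+b+\lambda)}\left[\frac{(z+b)(z+2\lambda)\big(\beta(\lambda+\beta)+yz\big)}{2\beta\lambda(z+\beta+\lambda)}-b\right],$$

$$r=\frac{\beta}{(z_++b)(z_++\lambda)},\qquad r'=\frac{\beta}{(z_-+b)(z_-+\lambda)},$$

$$u=\frac{z_+}{b(z_++\lambda)}-J(z_+,-b)+J(z_-,\lambda+\beta)-r'. \tag{1}$$

Let $u'$ be given by (1) with $z_+$ and $z_-$ exchanged, so that $r$ replaces $r'$. These four numbers depend only on $b,\beta,\tau_\pm$. Our sign condition is

$$u>0,\qquad u'>0,\qquad u-u'\le uq+r. \tag{H}$$

The inequality $u>0$ says that postsynaptic spikes fired while the presynaptic neuron rests depress the synapse on average. The inequality $u'>0$ says that presynaptic spikes fired while the postsynaptic neuron rests potentiate it. Section 5 shows that (H) holds for all $\beta,\tau_\pm$ when $b$ is small.

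### Graphs

A graph $G$ is a set of ordered pairs $ij$ with $i\ne j$. The other ordered pairs of distinct neurons are its *non-edges*. We write

$$\mathrm{In}(j)=\{i:ij\in G\},\qquad k_j=|\mathrm{In}(j)|,\qquad x_j=q^{k_j}.$$

Two neurons are *adjacent* if an edge joins them in some direction, and form a *reciprocal pair* if edges join them in both. A graph is *oriented* if it has no reciprocal pair. It is *thin* if no reciprocal pair joins two neurons of equal in-degree.

The weights *freeze on* $G$ if

$$\liminf_{t\to\infty}\frac{W^e_t}{t}>0\ \ (e\in G),\qquad \max_{e\notin G}W^e_t=O(\log t),\qquad \liminf_{n\in\mathbb N,\ n\to\infty}\ \max_{e\notin G}W^e_n<\infty .$$

An empty maximum is $0$, and $\|\cdot\|$ is the supremum norm.

## 3 Derivation of the weight drift

### 3.1 The fast process near saturation

Fix a weight matrix $w$ with entries in $[0,\infty]$, using the convention $\infty\cdot0=0$.

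We use the usual graphical construction [12]. Each neuron carries Poisson deactivation marks of rate $\beta$ and activation marks of rate $b$. An activation mark has a uniform label in $[0,b]$, and neuron $j$ *rejects* it if the label exceeds $\alpha_j$. Marks with label at most $a$ are never rejected; call them *sure*. Obeying all marks gives independent saturated neurons, whose states we denote by $U^l$.

In a unit time interval, with positive probability, each neuron has exactly one deactivation mark followed by one sure mark, and no others. This event erases the initial state. The construction therefore has a stationary version, with $V\le U$, and it forgets its initial state exponentially fast, uniformly in $w$.

In equilibrium, put $C_{ij}(z)=\mathbb E[\alpha_j(1-V^j)e^{-zS^i}]$. The drift of the synapse $ij$ is

$$d_{ij}(w)=A_+C_{ij}(z_+)-A_-C_{ji}(z_-),\qquad\text{and we set}\quad \hat d_{ij}=\frac{d_{ij}}{\delta\nu A_+m_+}.$$

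The drift is the difference of the two jump rates in [1]. It is continuous on the compact set of matrices $w$, because two networks with close rates agree, with high probability, since the last erasing event.

Let $Y=(S^i,V^i,S^j,V^j)$, and let $Y^*$ be the same vector for the saturated neurons.

**Proposition 3.1.** *There are bounded functions $H,H'$, depending only on $b,\beta,\tau_\pm$, such that*

$$\hat d_{ij}=-\theta+\mathbb E[D_jH(Y)]+\mathbb E[D_iH'(Y)]+O\big(\delta|\theta|\,\mathbb E[D_i+D_j]\big). \tag{2}$$

*The implied constant depends only on $b,\beta,\tau_\pm$. Moreover,*

$$\mathbb EH(Y^*)=-r',\quad \mathbb E[H(Y^*)\mid U^i=0]=u,\quad \mathbb EH'(Y^*)=r,\quad \mathbb E[H'(Y^*)\mid U^j=0]=-u'. \tag{3}$$

*Proof.* Let $\mathcal G$ be the generator of $Y^*$. Consider the span of the products of one of $1,\ v^i,\ v^ie^{-zs^i},\ (1-v^i)e^{-zs^i}$ with one of $1,\ v^j$. On this span $\mathcal G$ is triangular, with a simple eigenvalue $0$ and all other eigenvalues negative. So the span contains a function $\phi$ with

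$$\mathcal G\phi=\nu m(z)-b(1-v^j)e^{-zs^i}.$$

Let $\nabla_l\phi$ be the change in $\phi$ when $l$ spikes. The generator of the network maps $\phi$ to $\mathcal G\phi-\delta\sum_{l=i,j}D_l(1-v^l)\nabla_l\phi$, which has mean zero in equilibrium. Hence

$$C_{ij}(z)=\nu m(z)-\delta\,\mathbb E\big[D_i(1-V^i)\nabla_i\phi\big]-\delta\,\mathbb E\big[D_j(1-V^j)(\nabla_j\phi+e^{-zS^i})\big].$$

Apply this to both terms of the drift. We obtain bounded $H,H'$ with

$$\frac{C_{ij}(z_+)}{\nu m_+}-\frac{C_{ji}(z_-)}{\nu m_-}=\delta\,\mathbb E[D_jH(Y)+D_iH'(Y)]. \tag{4}$$

The definition of $\theta$ now gives (2). Identity (4) holds whenever the rates have the form $b-\delta D_l(V)$. The means in (3) are therefore first-order responses of a two-neuron network. They are computed in the Annex. ∎

Define

$$y_j=\mathbb E\,\psi\Big(\sum_lw^{lj}U^l\Big),\qquad y_j^i=\mathbb E\Big[\psi\Big(\sum_lw^{lj}U^l\Big)\,\Big|\,U^i=1\Big].$$

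Thus $0\le y_j^i\le y_j$.

**Proposition 3.2.** *Let $\varepsilon>0$. Suppose that $w=\infty$ on a graph $G$ whose in-degrees are all at least $k$. Assume one of the following:*

- *(S) $\delta$ is small enough;*
- *(L) $G$ is thin and $k$ is large enough.*

*The thresholds depend only on $\varepsilon,b,\beta,\tau_\pm,\psi$, and in case (L) also on $\delta$. Then, whatever $N$ and the other weights,*

$$\Big|\hat d_{ij}-\big[-\theta+u(y_j-y_j^i)-r'y_j^i-u'(y_i-y_i^j)+ry_i^j\big]\Big|\le\varepsilon\,(q^k+|\theta|). \tag{5}$$

*Proof.* Below, $o(q^k)$ means $q^k$ times a quantity that tends to $0$ as $\delta\to0$ in case (S), and as $k\to\infty$ in case (L).

*Step 1: silent sets.* For a set $I$ of neurons, write $V^I=0$ if all of them are at rest. Put

$$f(I)=\mathbb P(V^I=0),\qquad g(I)=f(I)-q^{|I|}\ge0,\qquad F=\max_{|I|\ge k}f(I).$$

We have $D_l\le\mathbf 1\{V^{\mathrm{In}(l)}=0\}$. Stationarity of the event $\{V^I=0\}$ gives, for nonempty $I$,

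$$f(I)\le\frac1{|I|}\sum_{l\in I}\Big[q\,f(I\setminus l)+\frac\delta\lambda f\big(I\cup\mathrm{In}(l)\big)\Big]. \tag{6}$$

The same inequality holds with $f(I)$ and $f(I\setminus l)$ replaced by $g(I)$ and $g(I\setminus l)$. Since $g(\emptyset)=0$, induction on $|I|$ gives $g\le\delta F/b$. Hence $F\le q^k+\delta F/b$, and

$$\mathbb ED_l\le F\le\frac ba\,q^k,\qquad g\le\frac\delta a\,q^k. \tag{7}$$

We claim that $\Gamma:=\max_{|I|\ge k}g(I)$ is $o(q^k)$. In case (S) this is (7).

In case (L), first bound the last $f$ in (6) by $f(I)$. This gives $f(I)\le F\hat q^{\,|I|-k}$ for $|I|\ge k$, where $\hat q=\beta/(a+\beta)<1$.

Next let $R=\lceil k^{1/3}\rceil$, and count the $l\in I$ with $|I\cup\mathrm{In}(l)|\le k+R$. Each has in-degree in $[k,k+R]$ and satisfies $|I\setminus\mathrm{In}(l)|\le R$. If $n$ of them have the same in-degree, thinness gives $\binom n2\le nR$. So there are at most $(R+1)(2R+1)\le6R^2$ such $l$.

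When $|I|\ge k/2$, the average of $f(I\cup\mathrm{In}(l))$ over $l\in I$ is thus at most $F(\hat q^R+12R^2/k)$. Iterating the inequality for $g$ a total of $\lfloor k/2\rfloor$ times yields

$$\Gamma\le\frac{\delta F}b\Big(\hat q^R+\frac{12R^2}k+q^{\lfloor k/2\rfloor}\Big)=o(q^k).$$

*Step 2: replacing the inputs.* Let $D_j^*=\psi(\sum_lw^{lj}U^l)\le D_j$. By the Weierstrass theorem, $\psi$ is uniformly within any $\eta>0$ of a finite sum $\sum_{n\ge1}c_ne^{-nx}$.

Let $I$ be a random set containing each $l$ independently with probability $1-e^{-nw^{lj}}$. Then $I\supseteq\mathrm{In}(j)$, and $\exp(-n\sum_lw^{lj}V^l)$ is the average over $I$ of $\mathbf 1\{V^I=0\}$. The same holds for $U$. All these terms vanish unless $V^{\mathrm{In}(j)}=0$. Therefore

$$\mathbb E(D_j-D_j^*)\le2\eta F+\Gamma\sum_n|c_n|.$$

Choosing $\eta$ first shows that the left side is $o(q^k)$.

*Step 3: replacing the pair.* Let $l\in\{i,j\}$. Let $-\zeta$ be the time of the last deactivation mark of $l$ that precedes its last activation mark before time $0$. Then $\mathbb E\zeta=1/b+1/\beta$, and $\{\zeta>s\}$ depends only on the marks of $l$ in $(-s,0]$.

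If $(S^l,V^l)$ differs from its saturated version at time $0$, then $l$ rejected a mark at some time $-s>-\zeta$. If also $V^{\mathrm{In}(j)}=0$ at time $0$, then no neuron of $\mathrm{In}(j)\setminus\{l\}$ has a sure mark as its last mark in $(-s,0]$.

Rejections occur at mean rate at most $\delta F$ and are independent of later marks. Hence

$$\mathbb P\big(Y\ne Y^*,\ V^{\mathrm{In}(j)}=0\big)\le2\delta F\int_0^\infty\mathbb P(\zeta>s)\Big(1-\frac a\lambda(1-e^{-\lambda s})\Big)^{(k-1)_+}ds=o(q^k).$$

*Step 4: conclusion.* Steps 2 and 3 give $\mathbb E[D_jH(Y)]=\mathbb E[D_j^*H(Y^*)]+o(q^k)$. By independence,

$$\mathbb E[D_j^*\mid Y^*]=y_j^i+(y_j-y_j^i)\,\frac{1-U^i}q .$$

By (3), $\mathbb E[D_j^*H(Y^*)]=-r'y_j^i+u(y_j-y_j^i)$. The term with $H'$ is treated in the same way. By (7), the remainder in (2) is at most $\varepsilon|\theta|$ in both cases. ∎

### 3.2 Slow-fast analysis

We now let the weights evolve, with all parameters other than $\Delta w$ fixed.

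**Proposition 3.3.** *For every $\varepsilon>0$ there is an integer $T\ge1$ with the following property. Put $h=T\Delta w$ and $\Phi(w)=(w+h\,d(w))_+$, coordinate by coordinate. For all small $\Delta w$ and all initial states,*

$$\mathbb E\|W_T-\Phi(W_0)\|\le\varepsilon h.$$

*Proof.* Let $Z^e_t$ count the potentiations of $e$ minus its attempted depressions, and put $\Xi=\sup_{t\le T}\|Z_t-t\,d(W_0)\|$.

Suppose first that the neurons use the fixed weights $W_0$. Uniform exponential forgetting gives $\mathbb E\|Z_t-t\,d(W_0)\|=O(\sqrt t)$ for $t\ge1$. The increments of $Z$ are dominated by the number of activation marks. Evaluating on a finite grid therefore gives $\mathbb E\,\Xi=o(T)$, uniformly in the initial state.

Now fix a large $T$. In the true network the weights move by at most $\Delta w$ times a Poisson variable of mean $NbT$. Since $\psi$ is uniformly continuous, the two constructions agree on $[0,T]$ with probability tending uniformly to $1$ as $\Delta w\to0$. The same Poisson bound gives uniform integrability, so $\mathbb E\,\Xi/T$ is small for the true network too.

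Finally, $W^e$ is the path $W_0^e+\Delta w\,Z^e$ reflected at $\Delta w$, and reflection is $2$-Lipschitz. Hence $\|W_T-\Phi(W_0)\|\le\Delta w\,(2\Xi+1)$. ∎

**Proposition 3.4 (steering).** *Fix $\Delta w$ and $B$. There is $c>0$ such that, from any state, every admissible weight matrix within distance $B$ of $W_0$ is the value of $W_1$ with probability at least $c$.*

*Proof.* Prescribe a bounded number of spikes in separated time slots. First each neuron spikes once and no weight changes. Then each required increment or decrement is made by one spike that changes nothing else.

The spike rates lie in $[a,b]$. At the prescribed times the plasticity probabilities are bounded away from $1$, and after the first round they are also bounded away from $0$. ∎

## 4 The graph of diverging synapses

Assume (H) and $\theta>0$. Let $n_{ij}$ be the in-degree of $j$ in $G\cup\{ij\}$. The *score* of the pair $ij$ is

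$$\sigma_{ij}(G)=uq^{n_{ij}}-\theta+\begin{cases}r\,x_i&\text{if }ji\notin G,\\-u'x_i&\text{if }ji\in G.\end{cases}$$

It does not depend on whether $ij$ itself is present. We call a pair positive or negative according to the sign of its score. A graph is *closed* if all its non-edges are negative. It is *terminal* if, in addition, all its edges are positive.

For $\mu>0$, call $\theta$ *$\mu$-generic* if it is at distance at least $\mu\theta$ from all the numbers

$$uq^n,\qquad uq^n+rq^{n'},\qquad uq^n-u'q^{n'}\qquad(n\ge1,\ n'\ge0).$$

Every score then has modulus at least $\mu\theta$.

Let $M$ be the number of integers $n\ge1$ with $(uq+r)q^{n-1}>\theta$. The *stable phase* is $M=0$. For $M\ge1$ there are two phases:

$$\mathsf H_M:\ (u+r)q^M<\theta<(uq+r)q^{M-1},\qquad\qquad \mathsf D_M:\ (uq+r)q^M<\theta<(u+r)q^M .$$

If $n,n'$ are allowed to range over $\mathbb Z$, the excluded numbers form a set that is invariant under multiplication by $q$ and has countable closure in $(0,\infty)$. So for small $\mu$, the generic values fill all but a small fraction of every phase, uniformly in $M$.

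**Theorem 4.1.** *Fix $b,\beta,\tau_\pm$ satisfying (H), a shape $\psi$, and $\mu>0$. There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, let $\theta>0$ be $\mu$-generic, and let $N\ge\max(2,3M)$. If $\Delta w$ is small enough, depending on all the other parameters, then:*

1. *From every initial state, the weights almost surely freeze on a terminal graph.*
2. *From every initial state, each terminal graph $G$ occurs with positive probability. This probability tends to $1$ if the initial weights equal $\Delta w$ off $G$ and tend to infinity on $G$.*

**Theorem 4.2.** *Fix $b,\beta,\tau_\pm,\psi$ and any $\delta\in(0,b)$.*

1. *Assume $u'\ge u>0$ and let $\mu>0$. There is $\theta_0>0$ with the following property. Let $\theta\in(0,\theta_0]$ be $\mu$-generic, $N\ge3M$, and $\Delta w$ small enough. From any initial state, freezing on an oriented graph $G$ has positive probability if and only if $G$ is terminal. If $\tau_+=\tau_-$, freezing on a graph that is not oriented has probability zero.*
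2. *Without any sign condition, if $\theta<0$, $N$ is large enough and $\Delta w$ is small enough, then the weights almost surely freeze on the complete graph.*

In Sections 4.1–4.3, wherever scores are used, (H) holds and $\theta>0$ is $\mu$-generic.

### 4.1 Structure of terminal graphs

The *core* of a graph is the set of neurons with $k_j<M$. If $M=0$, all scores are negative, so the empty graph is the only terminal graph.

**Proposition 4.3.** *Let $M\ge1$. The core of a closed graph has at most $2M-1$ neurons. If $G$ is terminal, then:*

1. *In $\mathsf H_M$, every neuron outside the core has all its inputs in the core.*
2. *In $\mathsf D_M$, every neuron outside the core has in-degree exactly $M$ or has all its inputs in the core.*
3. *Reciprocal pairs lie within the core, and there are none if $u'\ge u$.*

*In $\mathsf D_M$, every oriented graph with all in-degrees equal to $M$ is terminal.*

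*Proof.* A pair of non-adjacent core neurons would have score at least $uq^M+rq^{M-1}-\theta>0$. So in a closed graph the core neurons are pairwise adjacent. If there are $n$ of them, then $\binom n2\le n(M-1)$, which gives $n\le2M-1$.

An edge $ij$ with both ends outside the core has score at most $uq^{k_j}+rq^M-\theta$. This is negative in $\mathsf H_M$, and it is negative in $\mathsf D_M$ when $k_j>M$. Statements 1 and 2 follow.

In a reciprocal pair with $k_j\ge k_i$, the edge $ij$ has score at most $(u-u')x_j-\theta$. This is negative if $u'\ge u$. By (H), it is also negative if $k_j\ge M$.

In an oriented graph with constant in-degree $M$, edges have score $(u+r)q^M-\theta$ and non-edges have score at most $(uq+r)q^M-\theta$. ∎

### 4.2 A rewiring procedure without cycles

We cannot choose which of several large decaying weights dies first, but noise can create any synapse we like. This suggests the following procedure.

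Let $K$ be the number of $n\ge1$ with $uq^n>\theta$. If $G$ is closed but not terminal, an adversary deletes one negative edge. If $G$ is not closed, we add one edge, using the first rule that applies:

- **(A)** If a neuron $j$ with $k_j<K$ is not adjacent to some $i$, add $ij$.
- **(B)** If two non-adjacent neurons have a positive score in some direction, join them. Point the edge to the one of smaller in-degree if $uq\ge r$, and to the one of larger in-degree if $uq<r$. If their in-degrees are equal, point it to the larger index.
- **(C)** Otherwise add any positive non-edge. Its reverse is then already present.

Every added edge is positive. For (B), this follows from $\sigma_{ij}-\sigma_{ji}=(uq-r)(x_j-x_i)$.

**Proposition 4.4.** *Whatever the adversary does, no graph is visited twice. In particular, the procedure ends at a terminal graph.*

*Proof.* Suppose there is a cycle of moves, and repeat it periodically. Every edge that is added is later deleted, and conversely. Call a neuron *moving* if its in-degree varies.

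*Step 1: full neurons.* Every moving neuron $j$ satisfies, at all times,

$$uq^{k_j}+rq^K>\theta. \tag{8}$$

Indeed, its largest in-degree is reached by an addition. After a move (A) or (C), this in-degree is at most $K$. In a move (B), the source has in-degree at least $K$, because (A) does not apply.

Call $j$ *full* if it is adjacent to all other neurons and $k_j\le K$. A full neuron stays full, for three reasons:

- Only (C) can add an input to it, and this keeps $k_j\le K$.
- Its one-way inputs are positive.
- Its one-way outputs to moving neurons are positive, by (8).

So the set of full neurons is constant along the cycle. The target of a move (C) has in-degree less than $K$, and is therefore full.

It follows that an edge added into a non-full neuron comes from another non-full neuron, and stays one-way until it is deleted.

*Step 2: no non-full neuron moves.* Let $\mathcal M$ be the set of moving non-full neurons, and suppose it is nonempty. While a one-way edge from a non-moving source stays one-way, its score is a decreasing function of the in-degree of its target alone. So for $j\in\mathcal M$:

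- (i) A deletion that brings $j$ to its least in-degree has its source in $\mathcal M$. Otherwise the deleted edge would score at least as much as when it was added.
- (ii) An addition that brings $j$ to its greatest in-degree has its source in $\mathcal M$. Otherwise the added edge could never be deleted.

A one-way edge into $j$ can be deleted only when $k_j>K$. Hence all in-degrees in $\mathcal M$ stay at least $K$, and all additions into $\mathcal M$ use (B).

Suppose first that $uq\ge r$. Let $n$ be the greatest in-degree attained in $\mathcal M$. An addition reaching it has a source of in-degree at least $n-1$. Since $u>r$,

$$uq^{n-1}+rq^n\ge uq^n+rq^{n-1}>\theta.$$

A one-way edge between neurons of $\mathcal M$ can thus be deleted only when both ends have in-degree $n$. By (i), every neuron of $\mathcal M$ moves between $n-1$ and $n$, and $(u+r)q^n<\theta$. By (ii), each addition into $\mathcal M$ has its source in $\mathcal M$. This source must have in-degree $n-1$, and hence a smaller index than the target. That is impossible for the least index in $\mathcal M$.

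Suppose now that $uq<r$. In a move (B), the source precedes the target in the lexicographic order on (in-degree, index). Let $j\in\mathcal M$ attain the least value of this pair over $\mathcal M$ and over the cycle. When $j$ leaves that value, it receives an edge from a neuron $i\notin\mathcal M$. This $i$ does not move, and its in-degree is at most every in-degree attained in $\mathcal M$. By (ii), some edge from $\mathcal M$ is positive when $k_j$ is greatest. Therefore $ij$ is always positive and is never deleted, a contradiction.

*Step 3: no full neuron moves.* Only edges into full neurons now change. So all additions use (C), and all deletions break reciprocal pairs.

Suppose that $ij$ is deleted from a closed graph $G$. The deletion lowers $k_j$, which cannot help a move (C) into any other neuron. If the next move is an addition, it therefore adds some $lj$ with

$$uq^{k_j}-u'x_l>\theta>uq^{k_j}-u'x_i,$$

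where the in-degrees are those of $G$. Hence $k_l>k_i$.

The new graph has the same in-degrees as $G$. Its non-edge $ij$ is negative, and its other non-edges have the same scores as in $G$. So it is closed.

From one closed graph to the next, then, either the number of edges falls, or it stays the same and $\sum_{ll'\in G}k_l$ rises. No cycle is possible. ∎

### 4.3 Control of the weights using a Lyapunov function

Given $G$, we now compute $y_j(w)$ with the weights of $G$ replaced by $\infty$. It is then a nonincreasing, uniformly continuous function of the non-edge weights, with $y_j(0)=x_j$.

Say that $G$ has *definite drifts* if there are $L,\eta>0$ and signs $\epsilon_e=\pm1$, $e\in G$, such that the following hold whenever $w\ge L$ on $G$:

- **(D1)** $d_{ij}(w)\le-\eta$ for each non-edge $ij$ with $y_i(w)\ge\min(x_i,y_j(w))-\eta$.
- **(D2)** $\epsilon_ed_e(w)\ge\eta$ for each edge $e$, provided all non-edge weights are at most $\eta$.

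**Proposition 4.5.** *Let $G$ be closed and $N\ge3M$. Suppose that $\delta$ is small enough, or that $G$ is thin and $\theta$ is small enough. Then $G$ has definite drifts, and $\epsilon_e$ is the sign of $\sigma_e(G)$. The thresholds depend only on $b,\beta,\tau_\pm,\psi,\mu$, and in the second case also on $\delta$.*

*Proof.* We first show that every neuron satisfies

$$uqx_j\le(1-\mu)\theta+u'q^M. \tag{9}$$

If $k_j\ge M$, this follows from $uq^{M+1}\le(1-\mu)\theta$. If $k_j<M$, Proposition 4.3 and $N\ge3M$ give a neuron $l$ outside both the core and $\mathrm{In}(j)$. Then (9) follows from $\sigma_{lj}\le-\mu\theta$.

Since $(uq+r)q^M<\theta$, inequality (9) gives $x_j\le C_0\theta$ for all $j$, with $C_0$ depending only on $b,\beta,\tau_\pm$. Apply Proposition 3.2 with $k=\min_jk_j$. When $w=\infty$ on $G$, the error in (5) can be made at most $\mu\theta/4$.

If all non-edge weights vanish, the bracket in (5) for an edge equals its score. This gives (D2) at such $w$.

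For a non-edge $ij$, we have $y_j-y_j^i\le\min(qx_j,y_j)$. If $ji\notin G$, then $y_i^j\le x_i$, so the bracket is at most $\sigma_{ij}\le-\mu\theta$. If $ji\in G$, then $y_i^j=0$. Under the hypothesis of (D1), the bracket is then at most

$$u'\eta+\big\{u\min(qx_j,y_j)-u'\min(x_i,y_j)-\theta\big\}.$$

The expression in braces is at most $-\mu\theta$ in each of three cases:

- If $x_i\le y_j$, it is at most $\sigma_{ij}$.
- If $x_i>y_j\ge q^M$, use (9).
- If $y_j<\min(x_i,q^M)$, it is at most $(u-u')y_j-\theta\le(uq+r)q^M-\theta$, by (H).

Take $\eta$ small. Uniform continuity of $d$ extends (D1) and (D2) to a finite $L$, and extends (D2) to small non-edge weights. ∎

**Proposition 4.6.** *Let $G$ have definite drifts and let $\Delta w$ be small enough. Start with all non-edge weights equal to $\Delta w$ and all edge weights at least $L+B$. The following holds with probability tending to $1$ as $B\to\infty$, uniformly over such initial states.*

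1. *If all signs are $+1$, the weights freeze on $G$.*
2. *Otherwise, at a finite stopping time, some edge of sign $-1$ has weight less than $L$ and all non-edge weights are at most $B$.*

*Proof. Step 1: the Lyapunov function.* Choose $\ell_0\in(0,\eta]$ such that $\|w-w'\|\le\ell_0$ implies $|y_j(w)-y_j(w')|\le\eta/3$ for all $j$. Put $c_n=n\eta/3$ and $n_0=\lceil3/\eta\rceil$. For $0\le n\le n_0$, define

$$\rho_n(w)=\min\big\{\ell\ge0:\ y_j\big((w-\ell)_+\big)\ge\min(x_j,c_n)\text{ for all }j\big\}.$$

Also put $\rho_{n_0+1}(w)=\max_{e\notin G}w^e$. These functions are nondecreasing, $1$-Lipschitz and at most $\rho_{n_0+1}$, and $\rho_0=0$.

Let $\bar d$ bound all the $|d_e|$. Take $h$ so small that $h(\bar d+\eta)\le\min(\ell_0,L)$. We claim that, if $w\ge L$ on $G$,

$$\rho_{n-1}(w)\le\ell_0\quad\Longrightarrow\quad\rho_n(\Phi w)\le(\rho_n(w)-\eta h)_+ . \tag{10}$$

The hypothesis gives $y_i(w)\ge\min(x_i,c_{n-1})-\eta/3$ for every $i$. If $n=n_0+1$, then (D1) applies to all non-edges, and (10) follows. If $n\le n_0$, consider each neuron $j$ separately:

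- If $y_j(w)\le c_n+\eta/3$, then (D1) applies to all non-edges into $j$. On these, $\Phi w\le(w-\eta h)_+$.
- If $y_j(w)>c_n+\eta/3$, then $y_j(\Phi w)\ge c_n$.

In either case the constraint on $j$ in the definition of $\rho_n(\Phi w)$ holds with $\ell=(\rho_n(w)-\eta h)_+$. This proves (10).

Put $\kappa=2+2\bar d/\eta$ and

$$\Lambda=\sum_{n=1}^{n_0+1}\kappa^{\,n_0+2-n}\rho_n .$$

Call $w$ *large* if $\rho_{n_0+1}(w)>\ell_0$. If $w$ is not large, (10) shows that $\Phi$ does not increase $\Lambda$.

If $w$ is large, let $n$ be the first index with $\rho_n(w)>\ell_0$. Under $\Phi$, the earlier functions do not increase, $\rho_n$ falls by at least $\eta h$, and each later function rises by at most $\bar dh$. Hence $\Lambda$ falls by at least $(\bar d+\eta)h$.

Combining this with (D2), each of the following functions falls by at least $\eta h$ under $\Phi$, when $w\ge L$ on $G$:

- (a) $\Lambda-\epsilon_ew^e$, for every edge $e$;
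- (b) $\Lambda$ and $\Lambda\pm w^e$, for every edge $e$, provided $w$ is large.

*Step 2: exponential estimates.* The Lipschitz constants of these functions do not depend on $\Delta w$. By Proposition 3.3, we can choose $T$, and then $\Delta w$, so that each falls in expectation by at least $\eta h/2$ over a block of length $T$.

The increments over a block are bounded by a constant times a Poisson variable. As in [13], a Taylor expansion gives $\gamma>0$ and $\varrho<1$ such that

$$\mathbb E\,e^{\gamma\cdot\text{increment}}\le\varrho$$

in cases (a) and (b).

Observe the process at multiples of $T$. Stop it at the first such time $t_*$ when some edge weight is below $L$. Write $\Lambda_t=\Lambda(W_t)$, and note that $\Lambda_0$ is bounded.

*Step 3: edges of sign $+1$.* For such an edge, the stopped process $e^{\gamma(\Lambda-W^e)}$ is a supermartingale. Therefore

$$\mathbb P(t_*<\infty,\ W^e_{t_*}<L)\le e^{\gamma(\Lambda_0-B)}.$$

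If all signs are $+1$, it follows that $\mathbb P(t_*=\infty)\to1$. By (a) and (b),

$$\mathbb E\big[e^{\gamma(\Lambda_{nT}-W^e_{nT})};\,nT\le t_*\big]\le C\varrho^n,\qquad \sup_n\mathbb E\big[e^{\gamma\Lambda_{nT}};\,nT\le t_*\big]<\infty.$$

On $\{t_*=\infty\}$, the Borel–Cantelli lemma gives linear growth of the edge weights and $\Lambda_{nT}=O(\log n)$. Fatou's lemma gives $\liminf_n\Lambda_{nT}<\infty$. Changes within the $n$th block are $O(\log n)$, by the Poisson bound. So the weights freeze on $G$.

*Step 4: edges of sign $-1$.* If there is such an edge $e$, the nonnegative quantity $\Lambda+W^e$ has uniformly negative drift. Hence $t_*<\infty$ almost surely. Consider

$$\Psi=e^{\gamma(\Lambda-W^e)}-C_1e^{-\gamma(\Lambda+W^e)}.$$

By (a) and Jensen's inequality, the second exponential grows in expectation by a factor at least $e^{\gamma\eta h/2}$ per block. By (b), the first does not grow in expectation when $W$ is large. When $W$ is not large, $\Lambda$ is bounded, so the expected growth of the first is at most $Ce^{-\gamma(\Lambda+W^e)}$.

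For large $C_1$, the stopped process $\Psi$ is therefore a supermartingale bounded below by $-C_1$. This gives $\mathbb Ee^{\gamma(\Lambda_{t_*}-W^e_{t_*})}\le e^{\gamma\Lambda_0}+C_1$, and so

$$\mathbb P(W^e_{t_*}<L,\ \Lambda_{t_*}>B)\le Ce^{\gamma(L-B)}.$$

The non-edge weights are at most $\Lambda$. A union bound over the edges, together with Step 3, proves statement 2. ∎

### 4.4 Proofs of the theorems

There are finitely many graphs on $N$ neurons, so we may use common values of $L$, $B$ and $\Delta w$ for all those that occur. Take $B$ so large that the probability in Proposition 4.6 is at least $1/2$.

To *prepare* a graph $G$ means to use Proposition 3.4 to set its non-edge weights to $\Delta w$ and to raise each of its edge weights by $\lceil(L+B)/\Delta w\rceil\Delta w$. The probability of success is bounded below in terms of the current non-edge weights alone. The edge weights may be arbitrarily large.

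**Proof of Theorem 4.1.** By Proposition 4.5, every closed graph has definite drifts. From any state, prepare the complete graph, which is closed and has no non-edges.

Suppose that a closed graph $G$ has been prepared, and apply Proposition 4.6. With probability at least $1/2$, one of two things happens.

- If $G$ is terminal, the weights freeze on it.
- Otherwise some negative edge $e$ falls below $L$ while all non-edge weights are at most $B$.

In the second case, regard $e$ as the adversary's deletion. Apply rules (A)–(C) until a closed graph $G'$ is reached. The non-edges of $G'$ have weights at most $\max(L,B)$, so $G'$ can be prepared with probability bounded below.

By Proposition 4.4, there are at most $2^{N^2}$ such rounds. By the strong Markov property, the event of freezing on some terminal graph has probability at least $c>0$, with $c$ independent of the initial state. This event is invariant under time shifts, so Lévy's zero–one law shows that it has probability $1$.

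For statement 2, prepare the given terminal graph and apply Proposition 4.6. ∎

**Proof of Theorem 4.2.** *Part 1.* The assumption implies (H). Terminal graphs are oriented, by Proposition 4.3, and hence thin. Propositions 4.5, 3.4 and 4.6 show that each of them occurs with positive probability.

Conversely, let $G$ be oriented but not terminal. Run the rewiring procedure from $G$, deleting only edges that are not in $G$, until no such move is possible. By Proposition 4.4, we reach a closed graph $G'\supseteq G$ in which all edges of $G'\setminus G$ are positive.

Any reciprocal pair of $G'$ contains such an edge $ij$. It satisfies $ux_j>u'x_i$, which forces $k_j\ne k_i$. So $G'$ is thin and has definite drifts.

Suppose that at some time all weights outside $G$ are at most $B_0$. Prepare $G'$ and apply Proposition 4.6. With probability at least $c(B_0)>0$, either the weights freeze on $G'\ne G$, or some edge of $G$ later falls below $L$.

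Let $E_n$ be the event that the weights freeze on $G$ and that all edges of $G$ stay at least $L$ after time $n$. On $E_n$ there is some $B_0$ for which the situation above occurs at infinitely many integer times. At each such time after $n$, the conditional probability of $E_n$ is at most $1-c(B_0)$. By Lévy's law, $\mathbb P(E_n)=0$. Freezing on $G$ is the union of the $E_n$, so it has probability zero.

If $\tau_+=\tau_-$, then $A_->A_+$. Started at any time and stopped when either weight reaches $\Delta w$, the sum $W^{ij}+W^{ji}$ is a nonnegative supermartingale. The two weights therefore cannot both tend to infinity.

*Part 2.* When all weights are infinite, (2) and (7) give $\hat d_{ij}=-\theta+O(q^{N-1})$. This is positive for large $N$. By continuity, the complete graph has definite drifts with all signs $+1$. Prepare it, and conclude by Proposition 4.6 and Lévy's law. ∎

## 5 Examples

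### 5.1 Biologically coherent parameters

For fixed $\beta,\tau_\pm$ and $b\to0$, the quantities $J,r,r'$ stay bounded, while

$$u\sim\frac{z_+}{b(z_++\beta)},\qquad u'\sim\frac{z_-}{b(z_-+\beta)}.$$

Since $(1-q)u$ stays bounded, (H) holds for small $b$.

Take the values $\beta=0.1\ \mathrm{ms}^{-1}$, $\tau_+=17$ ms and $\tau_-=34$ ms used in [1]. Evaluating (1) gives the following.

| $b$ (ms$^{-1}$) | $u$ | $u'$ | $r$ | Condition satisfied |
|---|---|---|---|---|
| $0.01$ | $16.7$ | $14.4$ | $8.6$ | (H) |
| $1$ | $0.285$ | $0.299$ | $0.0815$ | $u'\ge u>0$ |

The second row uses the maximal rate of [1]. So Theorem 4.2 applies to a sigmoid gain rising from $0.01$ to $1$, as used there, for small generic $\theta$ and small $\Delta w$.

### 5.2 First applications of our results

Assume the hypotheses of Theorem 4.1.

**Election of a pacemaker.** In $\mathsf H_1$ the core is a single neuron, and the terminal graphs are the $N$ stars. Although the neurons are identical, one of them almost surely comes to drive all the others.

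**Winner take all.** In $\mathsf D_1$, every neuron ends with exactly one diverging input, except at most one neuron that has none. Every oriented graph with in-degree $1$ can occur, including unions of directed cycles of length at least $3$.

**Bidirectional connections.** In every phase, at most $2M-1$ neurons belong to reciprocal pairs of diverging synapses, however large $N$ is.

**Permanent memory.** Each terminal graph can be written into the initial weights and kept forever with probability close to $1$, while plasticity goes on. We count these graphs for fixed $M$ and $N\to\infty$.

In $\mathsf D_M$, place the neurons on a circle and let each choose $M$ inputs among its next $\lfloor(N-1)/2\rfloor$ neighbours. This gives $N^{(M+o(1))N}$ terminal graphs, and Proposition 4.3 gives a matching upper bound. In $\mathsf H_M$, the same proposition gives at most $N^{O(1)}2^{(2M-1)N}$.

As depression weakens, the number of bits that the limiting graph can store thus alternates between $O(N)$ and $(M+o(1))N\log_2N$.

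## 6 Discussion

### Mathematical results

Under the hypotheses of Theorem 4.1, infinitely many phases lie between stability and the divergence of all weights. In each of them at most $(2M-1)N$ of the $N(N-1)$ synapses diverge, so saturation alone produces sparse connectivity.

The alternation arises because a neuron with fewer strong inputs fires more slowly and is a slightly better source. This is the term $rx_i$ in the score. In $\mathsf H_M$, a neuron with $M$ inputs can be sustained only by sources with fewer than $M$ inputs. Such sources must be pairwise adjacent, so they are few.

### Limitations and future work

Almost sure freezing is proved only for weak modulation. For strong modulation, nearly complete reciprocal subgraphs can change the silence probabilities in (7) by a constant factor. We do not control the dynamics in their presence.

The increment $\Delta w$ must be small in a way that depends on $N$. We give no estimate of the time to freezing and no law for the selected graph. In particular, $\mathsf D_M$ may also admit graphs with hubs, and we do not say which type is the more likely. Non-generic values of $\theta$, windows violating (H), heterogeneous neurons and inhibition are not treated.

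### Relation to previous work

The closest work is [1], from which we take the model and the stationary drift. The nearly balanced regime, and the splitting of the drift into rate, forward and backward terms, appear in [8]. That paper closes the equations at two-synapse motifs and describes transient dynamics. Pairwise reasoning about STDP and hubs appears in [5]. A pacemaker emerges numerically in the oscillator networks of [4], where it is the intrinsically fastest neuron. Winner-take-all convergence is proved in [10] for a different rule and a single output neuron.

Classifying a random walk in an orthant through its faces goes back to the work presented in [14]. Signs of invasion rates and acyclic invasion graphs are used in ecology [15], as is the passage from accessible attracting faces to almost sure convergence [16]. Proving random convergence by exhibiting a terminating sequence of local improvements is an idea from matching theory [17]. The estimate (5), the termination argument of Proposition 4.4 and the resulting phase diagram are, to our knowledge, new.

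### Conclusion

In the regime of Theorem 4.1, divergence selects a sparse graph that the network then keeps forever. The balance between potentiation and depression decides whether that graph must be organized around a few hubs or can be spread over the whole network.

## Annex: linear response of two neurons

We prove (3). By (4), it suffices to compute first-order changes of $\log\big(C_{ij}(z_+)/C_{ji}(z_-)\big)$ around two independent saturated neurons.

**Constant changes of rate.** For independent neurons with constant rates $b_i,b_j$ and mean spike frequencies $\nu_i,\nu_j$,

$$C_{ij}(z)=\nu_i\nu_j\,\frac{z+b_i+\beta}{(z+b_i)(z+\beta)}.$$

The derivatives of the log-ratio with respect to $b_i$ and $b_j$ are $-r$ and $r'$. Hence $\mathbb EH'(Y^*)=r$ and $\mathbb EH(Y^*)=-r'$.

**Centred interactions.** Put $\bar q=1-q$, and take

$$\alpha_1=b+\epsilon_1(V^2-\bar q),\qquad \alpha_2=b+\epsilon_2(V^1-\bar q).$$

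Let $X=e^{-zS^1}$ and $Z=V^2-\bar q$. At order zero,

$$\chi_1:=\mathbb E[XV^1]=\frac\nu{z+\beta},\qquad \chi_0:=\mathbb E[X(1-V^1)]=\frac{\beta\chi_1}{z+b}.$$

The perturbations are centred, so $\mathbb EX$ and $\mathbb EZ$ do not change at first order. Put

$$c=\mathbb E[ZV^1],\qquad P=\mathbb E[ZXV^1],\qquad Q=\mathbb E[ZX(1-V^1)].$$

To first order, stationarity of these three products and the definition of $C_{12}$ give

$$\begin{aligned}
2\lambda c&=(\epsilon_1+\epsilon_2)\,\bar qq^2,\\
(z+\beta+\lambda)P&=\epsilon_1\bar qq^2+\epsilon_2q^2\chi_1-bc,\\
(z+b+\lambda)Q&=\beta P-(\epsilon_1+\epsilon_2)\,\bar qq\chi_0,\\
C_{12}(z)&=\nu m(z)+\epsilon_2q\,(q\chi_1-\bar q\chi_0)-b(P+Q).
\end{aligned}$$

Solving,

$$\frac{C_{12}(z)}{\nu m(z)}=1+q\epsilon_2\Big[\frac z{b(z+\lambda)}-J(z,-b)\Big]-q\epsilon_1J(z,\lambda+\beta)+O(\epsilon_1^2+\epsilon_2^2).$$

Now take $D_i=0$ and $D_j=(1-V^i)/q=1-(V^i-\bar q)/q$ in (4). Adding the constant and centred contributions gives

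$$\mathbb E[H(Y^*)\mid U^i=0]=-r'+\frac{z_+}{b(z_++\lambda)}-J(z_+,-b)+J(z_-,\lambda+\beta)=u.$$

Exchanging the two neurons gives $\mathbb E[H'(Y^*)\mid U^j=0]=-u'$. ∎
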